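# Sample Complexity of Algorithm Selection Using Smooth Neural Networks: A Cubic Bound and Its Applications to Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be trained to choose an algorithm for each instance of a computational problem. Performance is usually a discontinuous function of this choice, so generalization guarantees rest on the pseudo-dimension. For sigmoid, tanh and arctan networks with $W$ parameters and $U$ neurons, the best published bound is the $O(W^2U^2)$ estimate of Karpinski and Macintyre from 1997. We reduce the dependence on $U$ from quadratic to linear. We prove the bound $O(W^2U\log W)$ at every depth, for real weights and inputs of magnitude up to $2^W$, with no assumption on margins or precision. For arctan networks with $L$ hidden layers we prove $O(LW^2U\log W)$ with no restriction on weights or inputs. The main tool is a new Bézout inequality for exponential polynomials. Its constant is singly exponential in the number of variables and independent of all coefficients. We apply these results to cutting plane selection in branch-and-cut.

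## 1 Background and motivation

Data-driven algorithm design uses sample instances to choose among competing algorithms [3, 15]. Cheng, Khalife, Fiedorowicz and Basu [10] let a neural network make this choice separately for each instance, and they bound the number of samples needed to train it. Their results, and the later ones in [9], concern activations that are piecewise polynomial. Such networks are well understood. For example, a ReLU network with $W$ parameters and $U$ neurons has VC dimension $O(WU)$, and this is tight [6].

Much less is known when the hidden layers evaluate exponentials, as sigmoid, tanh and softmax units do. Smoothness does not by itself give a guarantee: an arbitrarily small change in the output can select a different algorithm with a very different score. One therefore counts exact sign patterns.

Karpinski and Macintyre [16] reduce this count to systems of equations in about $WU$ exponentials. Khovanskii's theorem [18] bounds the number of solutions of a system in $q$ exponentials by an expression containing $2^{q(q-1)/2}$. The result is a VC dimension bound of $O(W^2U^2)$, which is $O(W^4)$ in the worst case. The lower bound of Koiran and Sontag [19] is $\Omega(W^2)$.

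We show that the square on $U$ can be removed in the following two regimes.

| Activation | Weights and inputs | Bound from [16] | This paper |
|---|---|---|---|
| sigmoid, tanh, arctan | real, of magnitude at most $2^W$ | $O(W^2U^2)$ | $O(W^2U\log W)$ |
| arctan, $L$ hidden layers | arbitrary real | $O(W^2U^2)$ | $O(LW^2U\log W)$ |

The worst case drops from $W^4$ to $W^3\log W$, at every depth in the first row and at every fixed depth in the second. We do not improve the bound for sigmoid networks with completely unrestricted weights.

### 1.1 Applications in branch-and-cut methods for mixed-integer linear optimization

A Chvátal–Gomory cut is obtained by rounding a combination of constraints. The size of the resulting branch-and-cut tree is a piecewise constant function of the multipliers [5]. For ReLU networks that output these multipliers, upper bounds on the sample complexity appear in [10] and lower bounds in [17]. Section 3 gives upper bounds for smooth networks.

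**Our approach and results.** Khovanskii's method eliminates the exponentials one at a time, doubling degrees at each step. We instead bound the number of zeros of an exponential polynomial $g$ on a complex curve by a multiple of the area of that curve. There are two steps.

1. If $g$ has many zeros, its argument rotates quickly along some arc of the curve. Suppose certain auxiliary functions vary slowly on this arc. We then enclose the arc in a real algebraic set of low degree, in which every short path with the same endpoints has almost the same rotation. Such a set always contains a short path, and this limits the rotation.
2. The auxiliary functions can vary quickly on a large set only if functions of somewhat higher degree have many zeros. This gives a recursion in the degree with exponent $2/3$. Iterating it eliminates the constant in Khovanskii's bound altogether.

For a network with bounded weights, the resulting inequality needs to be applied only $O(W)$ times.

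**Comparison with prior work.** The Karpinski–Macintyre method underlies the guarantees for algorithm configuration with Pfaffian structure [4] and the recent bounds for softmax transformers [12]. It is also the source of the known size lower bounds for deep sigmoid circuits without a margin; see [20]. Nearly linear bounds are known for one hidden layer with bounded integer inputs, where a substitution makes the network rational [7].

On the geometric side, Tijdeman [23] counts zeros of exponential polynomials in one variable, uniformly in the coefficients. Gabrielov [13] gives a singly exponential bound on the multiplicity of a zero along a trajectory of a polynomial vector field. The bounds in [8, 21] count zeros in a ball for more general functions than ours, but they grow much faster with the dimension and depend on the size of coefficients.

We borrow the forms $dy/y-dx$ from Ax [2], a factorization of differential operators from Pólya [22], and the length–area method from Ahlfors. We also use a theorem of D'Acunto and Kurdyka [11]. The passage from solution counts to sign patterns follows [14, 16, 24].

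## 2 Formal statement of results

We write $[k]=\{1,\dots,k\}$. We set $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=0$ otherwise. The open Euclidean ball of radius $r$ about the origin in $\mathbb C^k$ is $B_r$. A solution of a square system of equations is *nondegenerate* if the Jacobian is invertible there. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Preliminaries

#### 2.1.1 Background from learning theory

Let $\mathcal F$ be a class of real functions on a set $\mathcal I$. Its *pseudo-dimension* $\operatorname{Pdim}(\mathcal F)$ is the largest $t$ for which there are $I_1,\dots,I_t\in\mathcal I$ and $s_1,\dots,s_t\in\mathbb R$ such that $(\operatorname{sgn}(f(I_i)-s_i))_{i\in[t]}$ takes all $2^t$ values as $f$ ranges over $\mathcal F$.

If the functions take values in $[0,B]$, then
$$O\!\left(\frac{B^2}{\epsilon^2}\Big(\operatorname{Pdim}(\mathcal F)\log\frac B\epsilon+\log\frac1\delta\Big)\right)$$
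independent samples suffice, with probability $1-\delta$, to estimate all their expectations within $\epsilon$ [1, Chapter 19].

**Definition 2.1.** Let $\mathcal P\subseteq\mathbb R^\ell$ be a product of bounded intervals. A score $S:\mathcal I\times\mathcal P\to[0,B]$ has *structure* $(\Gamma,\gamma,\lambda)$, with $\Gamma,\gamma\geq1$, if the following holds for each instance $I$. There are at most $\Gamma$ polynomials of degree at most $\gamma$ such that, on each set where their signs (negative, zero or positive) are fixed, $S(I,\cdot)$ is a polynomial of degree at most $\lambda$.

#### 2.1.2 Neural networks

We use the model of [10]. A fixed encoder maps an instance to a real vector. This vector enters a feedforward network with $L$ hidden layers, $U$ hidden neurons, $\ell$ outputs, parameters $\mathbf w\in\mathbb R^W$, and activation $\sigma\in\{\mathrm{Sigmoid},\tanh,\arctan\}$. Each output is mapped into its interval of $\mathcal P$ by an affinely rescaled copy of $\sigma$.

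Write $\varphi_{\mathbf w}:\mathcal I\to\mathcal P$ for the composite map. For $2\le R\le\infty$, put
$$\mathcal F^S_{\sigma,R}=\{I\mapsto S(I,\varphi_{\mathbf w}(I)):\mathbf w\in\mathbb R^W,\ \|\mathbf w\|_\infty\le R\}.$$

The proofs apply to a more general model of computation.

**Definition 2.2.** An *exp–log circuit* of depth $L$ and degree $D$ has inputs $\theta_1,\dots,\theta_n$ and gates $x_j$ arranged in $L$ layers. Each gate has an equation
$$Q_jx_j=P_j\qquad\text{or}\qquad Q_je^{x_j}=P_j .$$
Here $P_j,Q_j$ are complex polynomials of degree at most $D$ in $\theta$ and in the quantities $x_i,e^{x_i}$ from earlier layers. The output is a ratio $P/Q$ of such polynomials, which may use all layers. The coefficients are unrestricted.

The circuit *computes* $f:\Theta\to\mathbb R$, where $\Theta\subseteq\mathbb R^n$ is open, if there are analytic functions $x_j:\Theta\to\mathbb C$ that satisfy the gate equations, make $Q$ and all $Q_j$ nowhere zero, and give $f=P/Q$. The computation is

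- *$R$-bounded* if $|x_j|\le R$ on $\Theta$ for all $j$;
- *$R$-regular* if, for each $\theta_0\in\Theta$, every $x_j$ extends holomorphically to the complex ball of radius $1/R$ about $\theta_0$ and satisfies $|x_j-x_j(\theta_0)|\le1$ there.

### 2.2 Our results

**Theorem 2.3.** Let $S$ have structure $(\Gamma,\gamma,\lambda)$, and suppose the entries of all encoded instances lie in $[-R,R]$. For $\sigma\in\{\mathrm{Sigmoid},\tanh,\arctan\}$,
$$\operatorname{Pdim}(\mathcal F^S_{\sigma,R})=O\big(W^2(U+\ell)\log(W\gamma(\lambda+1))+WL\log R+W\log\Gamma\big).$$

For arctan, the restriction on magnitudes can be traded for a factor of $L$.

**Theorem 2.4.** Let $S$ have structure $(\Gamma,\gamma,\lambda)$. For every encoder,
$$\operatorname{Pdim}(\mathcal F^S_{\arctan,\infty})=O\big(LW^2(U+\ell)\log(W\gamma(\lambda+1))+W\log\Gamma\big).$$

Taking $\mathcal P=[0,1]$ and $S(I,p)=p$ bounds the pseudo-dimension, and hence the VC dimension, of the networks themselves. Since $L\le U$, this gives the table in Section 1. Both theorems come from a count of sign patterns.

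**Theorem 2.5.** Let $\Theta\subseteq\mathbb R^W$ be a product of open intervals, and let $D,R\ge2$. Suppose each of $f_1,\dots,f_t:\Theta\to\mathbb R$ is computed by an exp–log circuit with at most $U\geq1$ gates, depth at most $L$ and degree at most $D$. Let $\Pi$ be the number of vectors $(\operatorname{sgn}f_i(\theta))_{i\in[t]}$ with $\theta\in\Theta$.

(a) If $\Theta\subseteq[-R,R]^W$ and the computations are $R$-regular, then
$$\log\Pi=O\big(W^2U\log(WUD)+W\log(Rt)\big).$$

(b) If the computations are $R$-bounded, then
$$\log\Pi=O\big(LW^2U\log(WUDR)+W\log t\big).$$

The dependence on $U$ in (a) is optimal up to the logarithm. Indeed, the first $U$ iterates of $z\mapsto2z^2-1$, applied to each coordinate of $\theta\in(-1,1)^W$, realize $2^{WU}$ sign patterns. Scaling the gates by small constants makes these computations $2$-regular.

The geometric result behind Theorem 2.5 is the following. Let $E_k(D)$ be the set of complex polynomials of degree at most $D$ in $x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}$.

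**Theorem 2.6.** Let $k,D\ge2$ and $F_1,\dots,F_k\in E_k(D)$. Let $Z\subset B_r$ be a finite set of nondegenerate common zeros. Let $C$ be the union of the irreducible components of $\{F_1=\dots=F_{k-1}=0\}\subseteq\mathbb C^k$ that meet $Z$. Then
$$|Z|\le(kD)^{O(k)}\operatorname{Area}(C\cap B_{r+1/k}).$$

## 3 Application to branch-and-cut

### 3.1 Preliminaries

Consider integer programs $\max\{\mathbf c^{\mathsf T}\mathbf x:A\mathbf x\le\mathbf b,\ \mathbf x\in\mathbb Z^n_{\ge0}\}$ with $m$ constraints, $\sum_{i,j}|A_{ij}|\le a$ and $\sum_i|\mathbf b_i|\le b$. Put $M=2(a+b+n)$. The score is the size of the branch-and-cut tree, capped at $B$. Whenever $R$ is finite, we assume the encoded entries lie in $[-R,R]$.

### 3.2 Learnability of parameterized CG cuts

Let $f^k_{\rm CG}$ be the tree size after $k$ Chvátal–Gomory cuts are added in sequence at the root. These cuts have $\ell=mk+k(k-1)/2$ multipliers. By [5, Lemmas 3.2 and 3.4], this score has structure $(O(k2^kM),k,0)$. Since $k\le\ell\le W$, Theorems 2.3 and 2.4 give the following.

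**Proposition 3.1.**
$$\operatorname{Pdim}\big(\mathcal F^{f^k_{\rm CG}}_{\sigma,R}\big)=O\big(W^2(U+\ell)\log W+WL\log R+W\log M\big),$$
$$\operatorname{Pdim}\big(\mathcal F^{f^k_{\rm CG}}_{\arctan,\infty}\big)=O\big(LW^2(U+\ell)\log W+W\log M\big).$$

### 3.3 Learnability of cut selection policies

Suppose instead that the network outputs weights for $\ell$ heuristic scores. The solver adds the cut in a finite pool $\mathcal C$ with the highest weighted score, breaking ties in a fixed order. As observed in [5, 10], the choice is determined by pairwise linear comparisons. The tree size therefore has structure $(|\mathcal C|^2,1,0)$, and the same theorems apply.

**Proposition 3.2.** For this score, both bounds of Proposition 3.1 hold with $|\mathcal C|$ in place of $M$.

## 4 Discussions and open questions

The main open question is whether the term $WL\log R$ can be removed from Theorem 2.3. Our proof uses arcs on which the exponentials do not wind around zero. Arguments of enormous range allow many such windings, and the proof does not control them.

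Even for bounded weights, a factor of about $W$ separates Theorem 2.5(a) from the lower bound $WU$. It arises because Theorem 2.6 is applied once for each equation. The factor $L$ in Theorem 2.4 has the same origin. A version of Theorem 2.6 that treats all equations together could close both gaps.

Finally, Definition 2.2 includes softmax, softplus and square roots of positive quantities. It does not include the error function, so GELU networks need a further argument.

## A Auxiliary lemmas

We use weak forms of two published theorems.

**Lemma A.1** (Khovanskii [18, §1.4]). For each bounded set $K\subset\mathbb R^n$ there is a constant $c_0$ with the following property. Any $n$ real equations that are polynomials of degree at most $T\geq1$ in $u_i,e^{u_i},\sin u_i,\cos u_i$, $i\in[n]$, have at most $c_0T^{c_0}$ nondegenerate solutions in $K$.

**Lemma A.2** (D'Acunto and Kurdyka [11]). Let $X$ be a connected component of the zero set of a real polynomial of degree at most $D\ge2$ in $n\geq2$ variables. If $X$ lies in a ball of radius $r$, then any two points of $X$ are joined by a path in $X$ of length at most $r(nD)^{O(n)}$.

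For the rest of this appendix, fix the data of Theorem 2.6 with $Z\neq\emptyset$. Then $C$ is a closed analytic curve with finitely many irreducible components. The Jacobian of $F_1,\dots,F_{k-1}$ has rank $k-1$ outside a discrete subset of $C$. Put
$$A=\operatorname{Area}(C\cap B_{r+1/k}),\qquad \Phi(T,\rho)=\sup_{g\in E_k(T)}\int_{C\cap B_\rho}\Big|\frac{dg}{g}\Big|\,dA .$$
Norms and areas refer to the metric induced on $C$, and $0<A<\infty$. Components on which $g$ vanishes identically are omitted, both in this integral and when counting zeros of $g$.

**Lemma A.3.** (a) Every $g\in E_k(T)$ has at most $\Phi(T,\rho+\epsilon)/\epsilon$ zeros on $C\cap B_\rho$.

(b) There is $c_0$, independent of $T$, such that $\Phi(T,r+1/k)\le c_0T^{c_0}$ for all $T\geq1$.

*Proof.* (a) Take a smooth function $\chi\ge0$ that equals $1$ on $B_\rho$, has compact support in $B_{\rho+\epsilon}$, and has gradient at most $2/\epsilon$. On the normalization of $C$, the Laplacian of $\log|g|$ is $2\pi$ times the counting measure of the zeros. Integrating by parts bounds their number over $B_\rho$ by $\frac1{2\pi}\int|d\chi|\,|dg/g|\,dA$.

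(b) Let $\mu_j$ be the pullback of planar area by $x_j$. Then $dA=\sum_jd\mu_j$. In the local coordinate $x_j=u+iv$, we have $|dg/g|\le|\partial_u\arg g|+|\partial_v\arg g|$.

By the area formula, $\int|\partial_u\arg g|\,d\mu_j$ is the integral, over $(\alpha,v_0)$ in a fixed bounded set, of the number of points with $\arg g=\alpha$ and $v=v_0$. By Sard's theorem, for almost every $(\alpha,v_0)$ these points are nondegenerate solutions of the $2k$ real equations
$$F_1=\dots=F_{k-1}=0,\qquad \operatorname{Im}x_j=v_0,\qquad \operatorname{Im}(e^{-i\alpha}g)=0 .$$
Lemma A.1 bounds their number. The term with $\partial_v$ is treated in the same way. ∎

**Commuting vector fields.** Regard elements of $E_k(T)$ as polynomials in independent variables $(x,y)\in\mathbb C^k\times(\mathbb C^*)^k$, and embed $C$ by $y_i=e^{x_i}$. Put $s=x_k$ and
$$J=\det\Big(\frac{\partial F_l}{\partial x_i}+y_i\frac{\partial F_l}{\partial y_i}\Big)_{i,l<k},\qquad
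\omega=\Big(\frac{dy_1}{y_1}-dx_1,\dots,\frac{dy_k}{y_k}-dx_k,\ dF_1,\dots,dF_{k-1}\Big).$$
Where $J\ne0$, the $2k$ forms $(ds,\omega)$ are a basis of the cotangent space. Let $(\partial,\nabla)$, with $\nabla=(\nabla_1,\dots,\nabla_{2k-1})$, be the dual vector fields. Thus
$$df=\partial f\,ds+\nabla f\cdot\omega. \tag{1}$$
These fields commute because the forms are closed. By Cramer's rule, each is $1/J$ times a polynomial field of degree $O(kD)$. Since $\omega$ vanishes along $C$, the field $\partial$ is tangent to $C$ and acts there as $d/ds$.

**Auxiliary functions.** Fix $T\ge D$ and $g\in E_k(T)$. Define
$$\beta=\partial g/g,\qquad v=\nabla\beta .$$
On each component of $C$ where $gJ\not\equiv0$, choose $I\subseteq[2k-1]$ such that the restrictions of $(v_i)_{i\in I}$ form a basis of the $\mathbb C$-span of the restrictions of all the $v_i$. Fix one such $I$. Put $m=|I|$, and let $C_I$ be the union of the components for which $I$ was chosen.

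Let $Y_l$ be the Wronskian, with respect to $\partial$, of the first $l$ functions in this basis, and let $Y_0=1$. No $Y_l$ vanishes identically on a component of $C_I$. Write $Y_l=g_l/g_0$, where the $g_l$ are polynomials and $g_0$ is a positive power of $gJ$. For $l\in[m]$, put
$$a_l=\frac{\partial g_l}{g_l}-\frac{\partial g_{l-1}}{g_{l-1}}.$$

Let $C_I^\circ$ be $C_I$ with the zeros of $g_0\cdots g_m$ removed. Only finitely many points are removed from any ball, and $s$ is a local coordinate on $C_I^\circ$. Pólya's factorization gives
$$(\partial-a_m)\cdots(\partial-a_1)v=0\quad\text{on }C_I^\circ. \tag{2}$$
To see this, let $\mathcal L_l$ be the monic operator of order $l$ annihilating the first $l$ basis functions. Then $\mathcal L_{l-1}$ sends the $l$-th basis function to $Y_l/Y_{l-1}$. Hence $\mathcal L_l=(\partial-a_l)\mathcal L_{l-1}$. When $m=0$, equation (2) says that $v=0$.

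Put $q=80k$ and $\mathcal H=\{\beta,a_1,\dots,a_m,\partial x_1,\dots,\partial x_k\}$. When a rational function is written over a power of a fixed denominator, repeated differentiation increases degrees only linearly. All derivative orders and determinant sizes here are $O(k)$. So there is $T'=k^{c_1}T$, with $c_1$ an absolute constant, such that

- each $g_l$ has degree at most $T'$;
- each $\partial^if$, for $f\in\mathcal H$ and $i\le q$, is a ratio of polynomials of degree at most $T'$ whose denominator has no zero on $C_I^\circ$.

For $H>1$, set $b_\beta=2H$, $b_{a_l}=H^2$ and $b_{\partial x_j}=1$. Define
$$b_{f,i}=b_fH^{3i/4},\qquad \phi_H=\max_{f\in\mathcal H,\ 0\le i\le q}\frac{|\partial^if|}{b_{f,i}} .$$
Where $\phi_H\le2$, the auxiliary functions vary on a scale of at least $H^{-3/4}$. The next lemma says that the argument of $g$ cannot then keep rotating at speed $H$.

**Lemma A.4.** There is an absolute constant $c$ such that the following holds for $H\ge(kT)^{ck}$, $h=H^{-7/8}$ and $|\tau|=1$. No arc $z:[0,h]\to C_I^\circ$ satisfies
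$$s(z(t))=s(z(0))+\tau t,\qquad \phi_H(z(t))\le2\ \text{ for all }t,\qquad |\operatorname{Im}(\tau\beta(z(0)))|\ge H/2 .$$

*Proof.* Suppose such an arc exists.

*Step 1: Taylor approximation.* Let $p(s)$ be the Taylor polynomial of degree $q-1$ of $\beta|_C$ at $z(0)$. Taylor's theorem gives, along the arc and for $0\le i\le m$,
$$|\partial^i\beta-p^{(i)}(s)|\le4H^{1+3q/4}h^{q-i}\le\eta:=4H^{1-8k}. \tag{3}$$

Likewise, each $a_l$ is within $2H^{2-q/8}\le1$ of a polynomial in $t$ of degree less than $q$. Multiply these polynomials by $\tau$, take real parts, and cut $[0,h]$ at their sign changes. Some resulting interval has length at least $h/(2kq)$. On it, for each $l$, either $\operatorname{Re}(\tau a_l)\ge-1$ throughout or $\operatorname{Re}(\tau a_l)\le1$ throughout. From now on, restrict the arc to this interval.

Since $|\beta-\beta(z(0))|\le4H^{7/4}h\le H/4$, we have
$$\Big|\operatorname{Im}\int_z\beta\,ds\Big|\ge\frac{H^{1/8}}{8kq}. \tag{4}$$

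*Step 2: an antiderivative of $v$.* We claim that there are a constant vector $\kappa$ and continuous functions $\alpha_i(t)$, with $|\alpha_i|\le1$, such that along the arc
$$\frac{\nabla g}{g}-\kappa=K\sum_{i=0}^{m-1}\alpha_i\,\nabla\partial^i\beta,\qquad K=H^{6k}. \tag{5}$$

Along the arc, $\partial=\tau^{-1}d/dt$. Solve in turn the scalar equations
$$\partial u_1+a_1u_1=1,\qquad \partial u_l+a_lu_l=-u_{l-1}\quad(2\le l\le m).$$
Set $u_l=0$ at the left endpoint if $\operatorname{Re}(\tau a_l)\ge-1$ throughout, and at the right endpoint otherwise. By variation of constants, each solution is bounded by $he^h\le1$ times the supremum of its right side. Hence $|u_l|\le1$.

Put $v^{[0]}=v$ and $v^{[l]}=(\partial-a_l)v^{[l-1]}$. Let $V=\sum_{l=1}^mu_lv^{[l-1]}$. Since $v^{[m]}=0$ by (2), the following sum telescopes:
$$\partial V=\sum_{l=1}^m\big((\partial u_l+a_lu_l)v^{[l-1]}+u_lv^{[l]}\big)=v .$$
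The fields commute, so $\partial(\nabla g/g)=v$ as well. Therefore $\kappa=\nabla g/g-V$ is constant along the arc.

Expanding $v^{[l]}$ gives at most $(l+1)!$ terms. Each is a product of derivatives of the $a_j$ times some $\partial^iv=\nabla\partial^i\beta$ with $i\le l$. Since $|\partial^ia_j|\le(2H^2)^{i+1}$, each coefficient has modulus at most $(2H^2)^l$. The coefficients in $V$ are thus at most $m\cdot m!\,(2H^2)^m\le H^{6k}$. This proves (5).

*Step 3: an algebraic set containing the arc.* Let $x^0$ be a point of the arc. Write $x=x^0+\hat x$ and $y_j=e^{x_j^0}(1+\hat y_j)$. Let $\nu_1=\min|gJ|>0$ and $\nu_2=\max|g|$, both taken over the arc.

Consider complex variables $\hat x,\hat y,w,\zeta,\alpha_0,\dots,\alpha_{m-1},\xi_0,\dots,\xi_m$ and a real variable $\varrho$. Impose equation (5), with the fixed vector $\kappa$, together with
$$|\hat x_j|,|\hat y_j|\le\tfrac12,\qquad |w|,|\varrho|,|\alpha_i|,|\xi_i|\le1,\qquad|\zeta|=1,$$
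$$wgJ=\nu_1,\qquad g=\nu_2\varrho^2\zeta,\qquad \partial^i\beta-p^{(i)}(s)=\eta\,\xi_i\quad(0\le i\le m).$$
We do not impose $y=e^x$ or $F_l=0$.

All denominators divide powers of $gJ$, which is nonzero on this set, so we may clear them. Add a real slack variable for each inequality, and sum the squares of the real equations. We obtain a real algebraic set $X$ in $O(k)$ variables, of degree $k^{O(1)}T$, inside a ball of radius $O(k)$.

On the arc, $|\hat x_j|\le2h\le1/4$, so $|\hat y_j|\le1/2$. By (3) and (5), the arc lifts continuously to $X$. Lemma A.2 joins the endpoints of the lift by a path $\tilde z$ in $X$ of length at most $\Delta=(kT)^{O(k)}$. This bound does not depend on $H$ or $c$.

*Step 4: comparing the two paths.* Along $\tilde z$, identity (1) gives $\nabla\partial^i\beta\cdot\omega=\eta(d\xi_i-\xi_{i+1}ds)$ for $i<m$. Applying (1) to $g$ and using (5), we get
$$\frac{dg}g=p(s)\,ds+\kappa\cdot\omega+\eta\,\xi_0\,ds+K\eta\sum_{i<m}\alpha_i(d\xi_i-\xi_{i+1}\,ds). \tag{6}$$

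The entries of $\omega$ are the differentials of $\operatorname{Log}(1+\hat y_j)-\hat x_j$ and of the $F_l$. These functions are single-valued on $X$ and vanish at both endpoints of $\tilde z$. Hence $\int_{\tilde z}\kappa\cdot\omega=0$, however large $\kappa$ is.

The last two terms of (6) integrate to at most $(4k+1)K\eta\Delta\le\Delta$ in modulus. Also $\zeta=g/|g|$ is a coordinate of $X$, so $|\operatorname{Im}\int_{\tilde z}dg/g|\le\Delta$. It follows that $|\operatorname{Im}\int_{\tilde z} p(s)\,ds|\le2\Delta$.

The integral of $p(s)\,ds$ depends only on the endpoints. Thus (3) and (4) give
$$\frac{H^{1/8}}{8kq}\le2\Delta+1 .$$
This is false when $c$ is large enough. ∎

**Lemma A.5.** If $T\ge D$, $0<\epsilon\le1$ and $\rho+2\epsilon\le r+1/k$, then
$$1+\frac{\Phi(T,\rho)}A\le(kT)^{O(k)}\epsilon^{-3}\Big(1+\frac{\Phi(T',\rho+2\epsilon)}A\Big)^{2/3}.$$

*Proof.* Fix $g\in E_k(T)$ and put $\Psi=(A+\Phi(T',\rho+2\epsilon))/\epsilon$.

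Divide $C\cap B_\rho$ according to which $|dx_j|$ is largest. Use that coordinate as $s$ in the construction above, and divide further according to $I$. This gives at most $k4^k$ parts, up to a null set. It suffices to treat one part $E\subseteq C_I^\circ\cap B_\rho$, with $s=x_k$.

Let $\mu$ be the pullback of planar area by $s$. On $E$ we have $|\partial x_j|\le1$, $dA\le k\,d\mu$ and $|dg/g|\le|\beta|$. So we must bound $\int_E|\beta|\,d\mu$. Note that $\mu(E)\le A$.

Put $\Sigma=C_I^\circ\cap B_{\rho+\epsilon}$. Since $|\partial g_l/g_l|\,d\mu\le|dg_l/g_l|\,dA$,
$$\int_\Sigma|a_l|\,d\mu\le2\Psi. \tag{7}$$
Let $f\in\mathcal H$ and $i\le q$. By Lemma A.3(a), on the components of $C_I$ where $\partial^if$ is not constant, it takes each value at most $\Psi$ times in $\Sigma$. The area formula gives, for every $b>0$,
$$\int_{\Sigma\cap\{|\partial^if|\le b\}}|\partial^{i+1}f|^2\,d\mu\le\pi b^2\Psi. \tag{8}$$

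For $H\ge(kT)^{ck}\epsilon^{-2}$, let $E_H=E\cap\{H<|\beta|\le2H\}$. We claim that
$$\mu(E_H)=O(k^2)\,\Psi H^{-3/2}. \tag{9}$$

*Points with $\phi_H>1$.* By (7), the points where some $|a_l|>H^2$ have measure $O(k)\Psi H^{-2}$. At the other points of $E_H$, we have $|f|\le b_{f,0}$ for all $f\in\mathcal H$. If $\phi_H>1$ at such a point, then some $f$ and $i<q$ satisfy
$$|\partial^if|\le b_{f,i},\qquad|\partial^{i+1}f|>H^{3/4}b_{f,i}.$$
By (8), each of the $O(k^2)$ pairs $(f,i)$ accounts for measure at most $\pi\Psi H^{-3/2}$.

*Points with $\phi_H\le1$.* At each such point, choose $\tau\in\{1,\sqrt{-1}\}$ with $|\operatorname{Im}(\tau\beta)|\ge H/2$, and follow the flow of $\tau\partial$. While $\phi_H\le2$ and $t\le h=H^{-7/8}$, the point moves a distance at most $2\sqrt k\,h<\epsilon$. Only a null set of starting points can reach one of the finitely many removed points. By Lemma A.4, almost every trajectory therefore reaches $\phi_H=2$ at a first time $t_0\le h$, while still in $\Sigma$.

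Until that time, $|d\phi_H/dt|^2\le\psi$ almost everywhere, where
$$\psi=\sum_{f,i}\mathbf 1\{|\partial^if|\le2b_{f,i}\}\,\frac{|\partial^{i+1}f|^2}{b_{f,i}^2}.$$
By (8), $\int_\Sigma\psi\,d\mu=O(k^2)\Psi$. The Cauchy–Schwarz inequality gives $1\le h\int_0^{t_0}\psi\,dt$ along each trajectory.

Integrate this inequality over the starting points. For fixed $\tau$ and $t$, the flow map is injective and preserves $\mu$. So these points have measure at most
$$2h^2\int_\Sigma\psi\,d\mu=O(k^2)\Psi H^{-7/4}.$$
This proves (9).

Now take $H_0=(kT)^{ck}\epsilon^{-2}(\Psi/A)^{2/3}$, and apply (9) with $H=H_0,2H_0,4H_0,\dots$. We obtain
$$\int_E|\beta|\,d\mu\le H_0A+O(k^2)\Psi H_0^{-1/2}\le(kT)^{O(k)}\epsilon^{-2}A^{1/3}\Psi^{2/3}.$$
Summing over the parts and taking the supremum over $g$ proves the lemma. ∎

## B Proofs of main results

**Proof of Theorem 2.6.** Put
$$T_j=k^{c_1j}D,\qquad\epsilon_j=\frac{2^{-j}}{8k},\qquad\rho_0=r+\frac1{2k},\qquad\rho_{j+1}=\rho_j+2\epsilon_j .$$
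Then $\rho_j<r+1/k$ for all $j$. Let $X_j=\log(1+\Phi(T_j,\rho_j)/A)$. Lemma A.5 gives
$$X_j\le O\big((j+1)k\log(kD)\big)+\tfrac23X_{j+1}.$$

By Lemma A.3(b), $X_j$ grows at most linearly in $j$. So $(2/3)^jX_j\to0$, whatever the values of $c_0$ and $A$. Iterating the recursion gives $X_0=O(k\log(kD))$.

By nondegeneracy, $F_k$ does not vanish identically on any component of $C$. Lemma A.3(a) now gives $|Z|\le2k\,\Phi(D,\rho_0)\le(kD)^{O(k)}A$. ∎

To prove Theorem 2.5, we first count solutions of systems built from circuits. Take an exp–log circuit of depth $L$ and degree $D$, with $n$ inputs and $k-n\ge1$ gates. Append $n$ equations that are polynomials of degree at most $D$ in $\theta,x_j,e^{x_j}$. Call a solution $(\theta,x)\in\mathbb C^k$ of all $k$ equations *proper* if it is nondegenerate and every $Q_j$ is nonzero there.

**Lemma B.1.** (a) Suppose $x(\theta)$ is an $R$-regular computation on $\Theta$, and $\theta_0\in\Theta$. There are at most $(kD)^{O(nk)}$ proper solutions $(\theta,x(\theta))$ with $|\theta-\theta_0|<1/(8kR)$.

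(b) For $r\ge2$, there are at most $(kDr)^{O(Lnk)}$ proper solutions in $B_r$.

*Proof.* Both parts use the following exchange step. Take a finite set of proper solutions in $B_\rho$, and select one appended equation. Apply Theorem 2.6 with this equation as $F_k$. The area of the resulting curve is
$$\sum_z\int_{\mathbb C}\#\big(C\cap B_{\rho+1/k}\cap\{z=c\}\big)\,d^2c,$$
where $z$ runs over the $k$ coordinates.

For all but countably many $c$, the points counted are proper solutions of the system in which the selected equation is replaced by $z=c$. Here we use that each component of $C$ contains a proper solution. Thus, for some $z$ and $c$, we may make this replacement at the cost of a factor $(kD)^{O(k)}(\rho+1)^2$ and an increase of $1/k$ in the radius.

(a) Substitute $\theta=\theta_0+\xi/(8kR)$ and $x=x(\theta_0)+x'$. This preserves the form and degrees of the equations. By Cauchy's estimate, the map $\xi\mapsto x'(\xi)$ is $1$-Lipschitz for $|\xi|\le3$. It vanishes at $0$, so the solutions to be counted lie in $B_2$.

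Any point of $B_3$ that satisfies the gate equations, with all $Q_j\ne0$, lies on the graph of this map. This follows by induction on the layers, since distinct solutions of one gate equation differ by at least $2\pi$. By continuity, the part in $B_3$ of any curve $C$ from the exchange step also lies on the graph. Its area is therefore at most twice the contribution of the coordinates $\xi_i$, so we may always choose $z$ among these coordinates.

Exchange the $n$ appended equations one by one. The radius stays at most $2+n/k\le3$. A nondegenerate final system fixes $\xi$, so it has at most one proper solution in $B_3$. The total cost is $(kD)^{O(nk)}$.

(b) Treat the inputs as layer $0$. Exchange an appended equation for $z=c$. If $z$ is a gate $x_j$ in the top layer, replace the new equation by $Q_jc=P_j$ or $Q_je^c=P_j$, according to the type of the gate. Modulo the gate equation, this reads
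$$Q_j(c-x_j)=0\qquad\text{or}\qquad Q_j(e^c-e^{x_j})=0,$$
so proper solutions remain proper. In every case, the new equation does not involve the top layer.

After $n$ exchanges, no appended equation involves the top layer. Delete that layer. The Jacobian is block triangular, so proper solutions project to proper solutions of the smaller system. In a ball of radius $\rho$, each has at most $(\rho+1)^k$ proper preimages.

Repeat this for all $L$ layers. There are $nL$ exchanges, and the radius never exceeds $r+nL$. What remains is a system of $n$ polynomial equations in $\theta$. By Bézout's theorem it has at most $D^n$ nondegenerate solutions. Multiplying the factors proves (b). ∎

**Proof of Theorem 2.5.** Choose one point of $\Theta$ for each sign vector. Choose a compact box $K\subset\Theta$ containing these points in its interior. Replace each $f_i$ by $f_i+\epsilon_i$, with $\epsilon_i>0$ so small that at the chosen points all values are nonzero and $\operatorname{sgn}$ is unchanged. Add the $2W$ affine functions defining $K$ to the list.

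By Sard's theorem, we can choose the $\epsilon_i$ and the faces of $K$ so that $0$ is a regular value of $(f_i)_{i\in I}$ for every index set $I$. Then $Z_I=\{f_i=0,\ i\in I\}$ is a manifold, and it is empty if $|I|>W$. Choose $u\neq0$ such that $\theta\mapsto u\cdot\theta$ is a Morse function on every $Z_I$. Almost every $u$ has this property.

For each chosen point, consider the set of points where all listed functions have the same strict signs as at that point. Maximize $u\cdot\theta$ over the closure of this set, which lies in $K$. Let $\theta^*$ be a maximizer, and let $I$ index the functions vanishing there.

Near $\theta^*$, these functions form part of a coordinate system, so the closure contains a neighborhood of $\theta^*$ in $Z_I$. Hence $\theta^*$ is a critical point on $Z_I$. It determines the sign vector up to $2^W$ choices. Therefore
$$\Pi\le2^W(t+2W+1)^W\,N, \tag{10}$$
where $N$ is the largest number of critical points in any $Z_I\cap K$. This number is finite, since nondegenerate critical points are isolated.

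Fix $I$. The critical points, together with their Lagrange multipliers $\nu$, are nondegenerate solutions of
$$f_i=0\quad(i\in I),\qquad u=\sum_{i\in I}\nu_i\operatorname{grad}f_i .$$
Place the circuits for these $f_i$ side by side, adding a dummy gate if there are none, and regard $(\theta,\nu)$ as the inputs. This gives $W\le n\le2W$ and $k=O(WU)$.

Differentiating the gate equations gives a triangular linear system for the $dx_j$, with nonzero diagonal entries $Q_j$ or $Q_je^{x_j}$. By Cramer's rule, $\operatorname{grad}f_i$ is rational of degree $O(UD)$ in $\theta,x_j,e^{x_j}$, with a denominator that does not vanish on $\Theta$. Clearing denominators gives $n$ appended equations of degree $O(WUD)$. Each critical point yields a proper solution.

For (a), rescale $\nu$ so that all the multiplier vectors have norm less than $1/(16kR)$. The gates do not depend on $\nu$, so the computation is still $R$-regular. Cover $K$ by $(kR)^{O(W)}$ balls of radius $1/(16kR)$ with centers in $K$. Lemma B.1(a) gives
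$$\log N=O\big(W^2U\log(WUD)+W\log R\big).$$

For (b), rescale both $\theta$ and $\nu$ so that $|(\theta,\nu)|<1$ at all these solutions. This changes only coefficients, which are unrestricted. The solutions then lie in $B_{1+R\sqrt k}$, and Lemma B.1(b) gives
$$\log N=O\big(LW^2U\log(WUDR)\big).$$
Substituting these bounds into (10) completes the proof. ∎

**Proof of Theorems 2.3 and 2.4.** Fix an instance, and regard $\mathbf w$ as the input of a circuit. Use one gate $x$ for each hidden or output neuron. If $z$ is the pre-activation of the neuron, define the gate as follows.

| $\sigma$ | Gate equation | Value of $\sigma(z)$ |
|---|---|---|
| Sigmoid | $x=-z$ | $1/(1+e^x)$ |
| tanh | $x=2z$ | $(e^x-1)/(e^x+1)$ |
| arctan | $(1-iz)e^x=1+iz$, with $x=2i\arctan z$ | $x/(2i)$ |

After clearing denominators, this is an exp–log circuit with $U+\ell\le W$ gates, depth $L+1$ and degree $O(W)$. Any polynomial of degree at most $\max(\gamma,\lambda)$ in $\varphi_{\mathbf w}(I)$ is an output of degree $O(W\gamma(\lambda+1))$. For arctan, the computation is $\pi$-bounded on all of $\mathbb R^W$.

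Now suppose the encoded entries lie in $[-R,R]$, and take $\Theta=(-2R,2R)^W$. Each of the three activations is holomorphic on the strip $|\operatorname{Im}z|\le1/2$ and satisfies $|\sigma|,|\sigma'|\le3$ there.

Perturb each weight by a complex number of modulus at most $\delta$. If the activations of one layer change by at most $\delta'$, then the next pre-activations change by $O(WR)(\delta+\delta')$. By induction on the layers, a choice of $\delta=(WR)^{-O(L)}$ keeps every change of a pre-activation below $1/6$. The pre-activations then stay in the strip, and every gate changes by at most $1$. So the computation is $(WR)^{O(L)}$-regular.

Suppose finally that $I_1,\dots,I_t$ are pseudo-shattered with thresholds $s_1,\dots,s_t$. The pieces containing $\varphi_{\mathbf w}(I_1),\dots,\varphi_{\mathbf w}(I_t)$ are determined by $\operatorname{sgn}$ of at most $2t\Gamma$ functions of $\mathbf w$, namely the boundary polynomials and their negatives. Once the pieces are fixed, the comparisons with the thresholds are determined by $\operatorname{sgn}$ of $t$ further functions. All of these functions are computed by the circuits just described.

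Applying Theorem 2.5 to both families and multiplying the counts gives $t=O(X+W\log(t\Gamma))$. Under the hypotheses of Theorem 2.3, part (a) allows
$$X=W^2(U+\ell)\log(W\gamma(\lambda+1))+WL\log R .$$
Under those of Theorem 2.4, part (b) allows
$$X=LW^2(U+\ell)\log(W\gamma(\lambda+1)).$$
In both cases $X\ge W\log W$, so $t=O(X+W\log\Gamma)$. ∎
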